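# Exact denoiser scaling and fixed points of the hierarchical renormalization group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) methods often need a denoiser at a noise level other than the one used in training. Denoiser scaling supplies one by replacing $D$ with $D(\alpha\,\cdot)/\alpha$, where a rule with an exponent $c$ determines $\alpha$ from the noise variances $s<t$. The rule is exact for proximal operators of $c$-homogeneous functionals. We ask whether it can be exact for the minimum mean-squared error denoisers that training aims at. This forces $m=(t/s)^{c/|c-2|}$ to be rational. For integer $m$, we prove that scaling reproduces retraining for some non-degenerate scalar prior if and only if $0<c\le 1$ or $c>4$. The priors constructed in the first range are sparse. Those in the second are Wilson–Fisher fixed points of the hierarchical renormalization group, which we construct without perturbation theory for every dimension parameter $2<d<4$ and every number of components.

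## 1 Introduction

A linear inverse problem asks for an image $x^*\in\mathbb R^n$ given data
$$y^\delta=Ax^*+e,\qquad \|e\|\le\delta .$$
PnP methods [2] alternate a step on the data misfit with a call to a denoiser $D$. The strength of $D$ has to be adapted to $\delta$, and retraining it for each noise level is expensive. A popular substitute is *denoiser scaling* [3], which uses $D(\alpha\,\cdot)/\alpha$.

Hauptmann, Mukherjee, Schönlieb and Sherry [1] placed this device in a one-parameter family. If $J$ is homogeneous of degree $c>0$, $c\neq2$, then
$$\operatorname{prox}_{\tau J}(y)=\alpha^{-1}\operatorname{prox}_J(\alpha y),\qquad \alpha=\tau^{1/(c-2)}. \tag{1}$$
So for a prior with a $c$-homogeneous potential, scaling turns the maximum a-posteriori denoiser for noise variance $t$ into the one for variance $\tau t$.

Learned denoisers, however, approximate the minimum mean-squared error (MMSE) estimator. We therefore ask: *for which $c$ is there a prior, other than a point mass, whose MMSE denoisers at two variances $s<t$ are related by the rule (1)?* For such a prior, scaling and retraining give the same PnP iterates for every forward operator. With $m=(t/s)^{c/|c-2|}$, our answers are as follows.

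| Exponent | Is there such a prior? | Hypotheses | Theorem |
|---|---|---|---|
| any | no | $m$ irrational, any $n$ | 1 |
| $0<c\le1$ | yes | $m$ an integer, any $n$ | 2 |
| $1<c<2$ | no | $m$ an integer, any $n$ | 3 |
| $2<c\le4$ | no | any $m$; scalar or rotation-invariant priors | 4 |
| $c>4$ | yes | $m$ an integer, any $n$ | 5 |

Section 2 reviews earlier work, and Section 3 turns the question into a fixed-point equation. Sections 4 and 5 treat the exponents below and above two.

## 2 Regularization strength, optimal denoisers and renormalization

### 2.1 Adjusting a trained denoiser

Besides scaling, one can filter the spectrum of a linear denoiser [1], average a denoiser with the identity [4], or rescale its implicit regularizer by an inner iteration [5].

The closest result to our question is due to Xu et al. [3, Proposition 2]. They showed that a scaled MMSE denoiser is the MMSE denoiser of a *dilated* prior at a rescaled noise level. Scaling is therefore exact for dilation-invariant priors, which are improper and correspond formally to $c=0$. An approximate version appears in [6]. Liu [7] showed that a single regularizer cannot produce the MMSE denoisers of a compactly supported, non-degenerate prior at two noise levels. None of these results decides whether (1) can hold for a proper prior.

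### 2.2 MMSE denoisers

Let $\gamma_r$ be the density of $\mathcal N(0,rI)$. Let $X\sim\mu$, and let $Y_r$ be a Brownian motion started at $X$. Put
$$p_r=\mu*\gamma_r,\qquad \nu_r\propto e^{-|x|^2/2r}\mu,\qquad L_r(\theta)=\int e^{\theta\cdot x}\,d\nu_r ,$$
where $\nu_r$ is a probability measure. Then $p_r(y)=p_r(0)e^{-|y|^2/2r}L_r(y/r)$. The MMSE denoiser $D_r(y)=\mathbb E[X\mid Y_r=y]$ satisfies Tweedie's identities
$$D_r(y)=y+r\nabla\log p_r(y)=(\nabla\log L_r)(y/r),\qquad r\nabla D_r(y)=\operatorname{Cov}(X\mid Y_r=y). \tag{2}$$

### 2.3 Hierarchical renormalization

For $0<\alpha<1$, let $Pf(y)=(f*\gamma_{1-\alpha^2})(\alpha y)$. This is the Mehler operator. It is self-adjoint on $L^2(\gamma_1)$ and multiplies Hermite polynomials of degree $j$ by $\alpha^j$. In Gallavotti's form, the renormalization group map of Dyson's hierarchical model is
$$f\mapsto (Pf)^\kappa,\qquad \kappa=\ell^{d},\quad \alpha=\ell^{-(d-2)/2}, \tag{3}$$
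where $\ell>1$ is a length scale and $d$ is the dimension parameter; see [9] for a survey. Links between denoising diffusions and renormalization are discussed in [16].

Non-Gaussian fixed points were constructed for $d$ slightly below 4 by Bleher and Sinai [10] and by Collet and Eckmann [11]. Gawędzki and Kupiainen [12] treated a large number of components, and Koch and Wittwer [13] treated $d=3$, $\kappa=2$, $n=1$. Felder [14] covered $2<d<4$ for the differential equation that arises as $\ell\to1$. For $d=4$, the critical hierarchical Ising model converges to a Gaussian [15]. We know of no earlier existence proof for (3) on the whole range $2<d<4$.

## 3 Exactness of denoiser scaling

Fix $0<s<t$ and $c>0$ with $c\ne2$, and put
$$\tau=\frac st,\qquad \alpha=\tau^{1/(c-2)},\qquad \kappa=\alpha^{-c}=\frac1{\tau\alpha^2},\qquad \beta=\frac1s-\frac1t .$$
If $c>2$, then $\alpha<1$ and $\kappa=m$. If $c<2$, then $\alpha>1$ and $\kappa=1/m$. Throughout, $C$ and $\varepsilon$ denote positive constants that may change from line to line.

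**Definition.** A probability measure $\mu$ on $\mathbb R^n$ is *exact* if it is not a point mass and $D_s(y)=D_t(\alpha y)/\alpha$ for all $y$.

Dilating $\mu$ multiplies $s$ and $t$ by a common factor, so only $c$ and $m$ matter. A product prior satisfies the identity if and only if each factor does. Scalar results therefore cover all priors with independent coefficients in an orthonormal basis.

**Lemma 1.** *The identity $D_s=D_t(\alpha\,\cdot)/\alpha$ is equivalent to each of*
$$p_s(y)=C\,p_t(\alpha y)^\kappa, \tag{4}$$
$$L_s(\theta)=L_t(\alpha\tau\theta)^\kappa. \tag{5}$$

*Proof.* By (2), the identity says that $\log p_s(y)$ and $\kappa\log p_t(\alpha y)$ have the same gradient. This is (4). Since $\kappa\alpha^2/t=1/s$, the Gaussian factors in (4) cancel, leaving (5). ∎

**Theorem 1.** *If $m$ is irrational, there is no exact prior.*

*Proof.* Fix a unit vector $e$. The functions $z\mapsto L_s(ze)$ and $z\mapsto L_t(\alpha\tau ze)$ are entire of order at most two. By (5), their logarithmic derivatives differ by the factor $\kappa$. Comparing residues at a zero would make $\kappa$ rational, so there are no zeros.

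By Hadamard's theorem, $\log L_s(ze)$ is a polynomial of degree at most two. As $e$ is arbitrary, $\nu_s$ is Gaussian, and hence so is $\mu$. If $\mu$ has covariance $\Sigma$, exactness gives $\Sigma(\Sigma+s)^{-1}=\Sigma(\Sigma+t)^{-1}$. Thus $\Sigma=0$. ∎

In particular, a rule (1) is never exact along an interval of noise levels. The next lemma is used on both sides of $c=2$.

**Lemma 2.** *Let $0<a<1$ and $ka^2>1$. Suppose that $f\ge0$ is bounded, tends to zero at infinity, and satisfies $f(y)\le C\,(f*\gamma_r)(ay)^k$. Then $f(y)\le Ce^{-\varepsilon|y|^2}$.*

*Proof.* Choose $0<\theta<a$ with $k\theta^2>1$, and let $T(R)=\sup_{|y|\ge R}f$. Splitting the convolution at radius $R$ gives
$$T(R/\theta)\le C_1\max\big(T(R),e^{-\varepsilon_1R^2}\big)^k .$$
Take $B_0>0$ such that $C_1e^{-kB}\le e^{-B/\theta^2}$ for all $B\ge B_0$. Take $R_0$ with $T(R_0)\le e^{-B_0}$ and $\varepsilon_1R_0^2\ge B_0$. Induction gives $T(R_0\theta^{-j})\le\exp(-B_0\theta^{-2j})$. ∎

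## 4 Exponents below two

In this section $c<2$ and $m\ge2$ is an integer. Put $b=\alpha/m=m^{1/c-1}$. Equation (5) now says that
$$\nu_t=\operatorname{Law}\big(b(X_1+\dots+X_m)\big),\qquad X_i\sim\nu_s\text{ independent}. \tag{6}$$
Let $\bar x$ be the mean of $x_1,\dots,x_m$. Let $\mathcal B\mu$ be the image of the measure $\exp(-\sum_i|x_i-\bar x|^2/2s)\,\mu^{\otimes m}$ under $(x_i)\mapsto\alpha\bar x$. Since $m|\bar x|^2/s=|\alpha\bar x|^2/t$, equation (6) holds if and only if $\mathcal B\mu$ is a multiple of $\mu$.

### 4.1 Sparse priors for which scaling is exact

**Theorem 2.** *Let $0<c\le1$ and let $m$ be an integer. Then there is an exact prior on $[0,\infty)$ with an atom at zero. Its products are exact priors on $\mathbb R^n$.*

*Proof.* We seek a finite measure $\lambda\neq0$ on $(0,\infty)$ with $\mathcal B(\delta_0+\lambda)=\delta_0+\lambda$. Expanding the product turns this into
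$$\lambda=T\lambda+Q(\lambda).$$
Here $T\lambda$ is the image of $me^{-ax^2}\lambda$ under $x\mapsto bx$, with $a=(m-1)/(2ms)$. The increasing map $Q$ collects the terms with at least two factors $\lambda$.

Put $\|\lambda\|_\eta=\int\max(1,x^{-\eta})\,d\lambda$. As $b\ge1$, we have $b\sum x_i\ge\max x_i$. Hence
$$\|Q(\lambda)\|_{2\eta}\le2^m\|\lambda\|_\eta^2\qquad\text{whenever }\|\lambda\|_\eta\le1 .$$

*Case $c=1$.* Here $b=1$. Define $x_0>0$ by $me^{-ax_0^2}=1$, and take $\lambda_0=\delta_{x_0}$ and $\eta=0$. Then $T\lambda_0=\lambda_0$. If $\lambda$ is carried by $\{x_0,2x_0,\dots\}$, then $Q(\lambda)$ is carried by $\{2x_0,3x_0,\dots\}$, where $T$ multiplies by at most $m^{-3}$.

*Case $c<1$.* Put $g=c/(1-c)$, so that $b^g=m$, and fix $\eta\in(g/2,g)$. The measure
$$\lambda_0(dx)=x^{g-1}e^{-ax^2/(b^2-1)}\,dx$$
satisfies $T\lambda_0=\lambda_0$ and $\|\lambda_0\|_\eta<\infty$. For $j\ge1$,
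$$\|T^j\delta_x\|_{2\eta}\le m^je^{-a(b^{j-1}x)^2}\max\big(1,(b^jx)^{-2\eta}\big)\le Cb^{j(g-2\eta)}x^{-2\eta}.$$

In both cases, $\|\sum_{j\ge0}T^jQ(\lambda)\|_\eta\le C\|\lambda\|_\eta^2$ when $\|\lambda\|_\eta\le 1$. For small $\epsilon>0$, the iteration
$$\lambda\mapsto\epsilon\lambda_0+\sum_{j\ge0}T^jQ(\lambda),$$
started at zero, is therefore increasing and bounded in norm by $2\epsilon\|\lambda_0\|_\eta$. By monotone convergence its limit solves $\lambda=T\lambda+Q(\lambda)$. Normalizing $\delta_0+\lambda$ gives the prior. ∎

**Example.** Take $c=1$ and $t=2s$, and put $x_0=2\sqrt{s\log2}$. The prior is proportional to $\sum_{j\ge0}w_j\delta_{jx_0}$, where
$$w_j=\sum_{i=0}^j2^{-(j-2i)^2}w_iw_{j-i},\qquad w_0=1,\quad w_1=\epsilon,\quad w_2=\tfrac87\epsilon^2,\ \dots$$
Its MMSE denoisers satisfy $D_s(y)=\frac12D_{2s}(2y)$, exactly as soft thresholding does.

### 4.2 Failure of exactness between one and two

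For $c>1$ we have $b<1$, and (6) becomes a smoothing operation. We show that it forces the prior to have a log-convex density. Tree expansions like the one below are also used for Fisher's infinitesimal model [21].

**Theorem 3.** *Let $1<c<2$ and let $m$ be an integer. Then there is no exact prior on $\mathbb R^n$.*

*Proof.* Suppose that $\mu$ is exact, and write $\nu=\nu_s$. We have $b<1$, $mb^2=1/\tau>1$, and
$$\nu=Me^{-\beta|x|^2/2}\nu_t \tag{7}$$
for some $M\ge1$. By (6), the affine hull of the support is invariant under multiplication by $\alpha\neq1$, so it is a linear subspace. Restricting to it, we may assume that $\nu$ is not carried by a hyperplane.

*Step 1: the characteristic function $\hat\nu$ vanishes at infinity.* In the $m$-ary tree of depth $j$, give the leaves independent values with law $\nu$. Give each internal node $w$ the value $X_w$ equal to $b$ times the sum over its children. Reweight by the product of $Me^{-\beta|X_w|^2/2}$ over all internal nodes. By (6) and (7), this defines a probability measure $\mathbb P_j$ whose restriction to depths at most $i$ is $\mathbb P_i$. In particular, the root has law $\nu$.

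The reweighting factor for $\mathbb P_i$ is at most $M^{m^i}$. Jensen's inequality therefore gives
$$\exp\Big(\frac1{2s}\mathbb E_i\sum_{\text{leaves}}|X_w|^2\Big)\le\Big(M\int e^{|x|^2/2s}d\nu\Big)^{m^i}.$$
By symmetry, $\mathbb E_j|X_w|^2\le C$ for all $j$ and all nodes $w$.

Fix $k<j$. Mark one leaf below each of the $K=m^k$ nodes of depth $k$, and call the marked values $z_1,\dots,z_K$. A tilde will mean that a quantity is computed with all $z_i$ replaced by zero.

Write $\mathbb P_j=\omega\,\mathbb Q$, where $\omega$ is the product of the weights at depths less than $k$. Under $\mathbb Q$, the $K$ subtrees are independent with law $\mathbb P_{j-k}$. Since $\omega$ is a Lipschitz function of the values at depth $k$, we have $\mathbb E_{\mathbb Q}|\omega-\tilde\omega|\le C_kb^j$.

Under $\mathbb Q$, given the unmarked leaves, the $z_i$ are independent with laws $\nu^{(i)}\propto e^{-h_i\cdot z-B|z|^2}\nu(dz)$, where
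$$h_i=\beta\sum_{l=1}^{j-k}b^l\tilde X_{w(i,l)},\qquad B=\frac\beta2\sum_{l=1}^{j-k}b^{2l},$$
and $w(i,l)$ is the $l$-th ancestor of the $i$-th marked leaf. Thus $B\le C$ and $\mathbb E_j|h_i|\le C$, uniformly in $j$ and $k$. The root equals $b^j$ times the sum of all leaves. Replacing $\omega$ by $\tilde\omega$, conditioning, and replacing it back yields
$$|\hat\nu(b^{-j}\xi)|\le\mathbb E_j\prod_{i=1}^K|\hat\nu^{(i)}(\xi)|+2C_kb^j .$$

Choose $\delta>0$ with $|\hat\nu|<1$ on $0<|\xi|\le\delta$. Every probability measure equivalent to $\nu$ has the same property. By compactness, $|\hat\nu^{(i)}(\xi)|\le\theta_H<1$ whenever $|h_i|\le H$ and $b\delta\le|\xi|\le\delta$. By Markov's inequality, at least half of the $h_i$ satisfy $|h_i|\le H$, except with probability at most $2C/H$. Hence
$$\limsup_{|\xi|\to\infty}|\hat\nu(\xi)|\le 2C/H+\theta_H^{K/2}.$$
Now let $k\to\infty$ and then $H\to\infty$.

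*Step 2: regularity.* By (6) and (7), $\hat\nu_t(\xi)=\hat\nu(b\xi)^m$ and $\hat\nu=M\,\hat\nu_t*\gamma_\beta$. Lemma 2, applied to $|\hat\nu_t|$, shows that $\hat\nu$ has Gaussian decay. All its derivatives are bounded, so by interpolation it is a Schwartz function.

Thus $\nu$ has a real-analytic Schwartz density $\rho$. It is positive almost everywhere, and hence everywhere by (6) and (7). Let $p$ be the density of $\mu$. For a unit vector $e$, put
$$G=-\partial_e^2\log p=-\partial_e^2\log\rho-1/s .$$
Every non-negative $C^2$ function satisfies $(\partial_e\rho)^2\le2\rho\sup|\partial_e^2\rho|$. Consequently $\rho G$ is bounded.

*Step 3: log-convexity.* By (6), the density of $\nu_t$ is proportional to
$$\int_{z_1+\dots+z_m=0}\ \prod_i\rho(x/\alpha+z_i)\,dz .$$
Differentiate its logarithm twice and discard the non-negative variance term. Since $m/\alpha^2=\tau$ and $\tau/s=1/t$, we obtain
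$$G(x)\le\tau\,\mathbb E[G(X_1)\mid bS=x],\qquad S=X_1+\dots+X_m. \tag{8}$$

Put $\zeta=\beta b^2/(1-b^2)$ and $W(x)=\mathbb E\,e^{-\zeta|x+S|^2/2}$. The function $W$ is positive and Lebesgue integrable. Using $bS\sim\nu_t$, equation (7), and $(\zeta+\beta)b^2=\zeta=\zeta/b^2-\beta$, we find
$$Me^{-\beta|bu|^2/2}\,W(bu)=\int e^{-\zeta|u+x|^2/2}\,d\nu(x).$$
Let $X_0\sim\nu$ be independent of the other variables. For every $h\ge0$, it follows that
$$\int\mathbb E[h(X_1)\mid bS=x]\,W(x)\,d\nu(x)=\mathbb E\big[h(X_1)e^{-\zeta|X_0+S|^2/2}\big]=\int hW\,d\nu .$$

Take $h=G_+$. Then (8) gives $\int G_+W\,d\nu\le\tau\int G_+W\,d\nu$, and this integral is finite by Step 2. So $G\le0$ for every $e$. A positive log-convex function cannot be integrable, which is a contradiction. ∎

## 5 Exponents above two

Let $c>2$, and dilate the prior so that $t-s=1-\alpha^2$. Then (4) says that a multiple of $p_s$ is a fixed point of (3), with
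$$c=\frac{2d}{d-2}.$$
Thus $c>4$ corresponds to $2<d<4$. The point mass $\delta_0$ gives a Gaussian fixed point $f_G$, which is a multiple of $\gamma_s$.

We use two facts from total positivity [17, Chapter 5].

- **V.1** If $h\not\equiv0$ is bounded and continuous on $\mathbb R$ and has $j$ sign changes, then $h*\gamma_r$ has at most $j$ zeros, counted with multiplicity.
- **V.2** If $h$ is non-negative on an interval and non-positive outside it, then its image under a totally positive kernel cannot take the signs $+,-,+$ at three increasing points.

On radial functions, the kernel of $P$ is, up to positive factors in each variable, a power series in $|y|^2|y'|^2$ with positive coefficients. It is therefore totally positive in the radii.

### 5.1 The shape of an exact prior

Exact priors have the tails that homogeneity of degree $c$ suggests. The bounds in this subsection are uniform in $r\in[s,t]$.

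**Lemma 3.** *Let $\mu$ be exact. Then $\int e^{\varepsilon|x|^c}d\mu<\infty$ and*
$$\mathbb E\big[\,|X|\ \big|\ Y_r=y\big]\le C(1+|y|)^{1/(c-1)} .$$
*If $e$ is a unit vector with $\mu(x\cdot e>0)>0$, then $e\cdot D_r(ye)\ge\varepsilon y^{1/(c-1)}$ for large $y>0$.*

*Proof.* Lemma 2, applied to $p_s$, gives $\log L_s(\theta)\le B_0+|\theta|^2/(2b_0)$ with $b_0>1/s$. We have $L_t=C\,L_s*\gamma_\beta$. A Gaussian integration and (5) therefore improve a bound with constants $(B_j,b_j)$ to one with
$$B_{j+1}=\kappa(B_j+C),\qquad b_{j+1}=\frac{b_j-\beta}\tau=\frac1s+\frac{b_j-1/s}\tau .$$
Thus $\log L_s(\theta)\le C(\kappa^j+\tau^j|\theta|^2)$ for all $j$. Optimizing over $j$ gives $\log L_s(\theta)\le C(1+|\theta|^{c/(c-1)})$. Chernoff's bound yields the exponential moment for $\nu_s$, and then for $\mu$ because $c>2$.

Let $E=\mathbb E[\,|X|\mid Y_r=y]$. The relative entropy of the posterior with respect to $\mu$ is at most $E|y|/s+C(1+|y|)$. By the Gibbs variational inequality, it is at least $\varepsilon E^c-C$. This proves the second claim.

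Finally, $L_r\ge\varepsilon L_s$. Together with (5), this gives a constant $C_0$ such that
$$\log L_s(\theta)-C_0\ge\kappa\big(\log L_s(\alpha^{c-1}\theta)-C_0\big).$$
Since $L_s(ye)\to\infty$, iteration yields $\log L_r(ye)\ge\varepsilon y^{c/(c-1)}$ for large $y$. The last claim follows from convexity and (2). ∎

**Lemma 4.** *Let $\mu$ be exact and not carried by a hyperplane. Then $\nabla D_r(y)\succeq\varepsilon(1+|y|)^{-1}I$. If $n=1$, then $\mu$ charges both open half-lines, and either $\mu$ is even or $D_r(0)\ne0$ for all $r\in[s,t]$.*

*Proof.* Given $X$ and $Y_r$, the vector $Y_s$ is Gaussian with mean $\frac srY_r+(1-\frac sr)X$ and covariance at most $sI$. Lemma 3 and the law of total variance give
$$\mathbb E\big[\,|Y_s|\ \big|\ Y_r=y\big]\le\tfrac sr|y|+C(1+|y|)^{1/(c-1)},\qquad \nabla D_r(y)\succeq\tfrac sr\,\mathbb E[\nabla D_s(Y_s)\mid Y_r=y]. \tag{9}$$
Define the Markov operator $Kh(y)=\mathbb E[h(Y_s)\mid Y_t=\alpha y]$. Exactness and (9) imply
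$$KD_s=\alpha D_s,\qquad \nabla D_s\succeq\tau K\nabla D_s,\qquad (K|\cdot|)(y)\le\tau|y|+C .$$
Once $\tau^j|y|\le1$, the chain started at $y$ lies in a fixed ball at time $j$ with probability at least $1/2$. On that ball, $\nabla D_s\succeq\varepsilon I$. Taking the least such $j$ proves the Jacobian bound for $r=s$. For other $r$, use (9) and Jensen's inequality.

Now let $n=1$. If $\mu$ missed an open half-line, then $D_s$ would have a strict constant sign. The same ball would give $|K^jD_s(0)|\ge\varepsilon$, contradicting $K^jD_s=\alpha^jD_s$.

Suppose that $\mu$ is not even, and put $h_r(y)=p_r(y)-p_r(-y)$. By (4),
$$h_s(y)=W(y)\,h_t(\alpha y)=W(y)\,Ph_s(y)$$
with $W$ positive, bounded and continuous. So $W^{-1/2}h_s$ is an eigenfunction of the compact positive operator $W^{1/2}PW^{1/2}$ on $L^2(\gamma_1)$, whose kernel is strictly totally positive.

Kellogg's argument (see [18]) shows that $h_s$ has finitely many zeros. List orthogonal eigenfunctions $\phi_0,\dots,\phi_j=W^{-1/2}h_s$ by decreasing eigenvalue. Then $\det[\phi_i(y_k)]$ is a top eigenfunction of the $(j+1)$-th exterior power, which has a strictly positive kernel on $\{y_0<\dots<y_j\}$. By the Perron–Frobenius theorem, the determinant vanishes nowhere there. Hence $\phi_j$ has at most $j$ zeros.

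The functions $h_s$ and $h_t$ therefore have the same finite number of sign changes. Applying V.1 from $s$ to $r$ and from $r$ to $t$ shows that all zeros of $h_r$ are simple for $s<r\le t$. In particular $p_r'(0)\ne0$, so $D_r(0)\neq0$. Finally, $D_s(0)=D_t(0)/\alpha$. ∎

### 5.2 Failure of exactness between two and four

An MMSE denoiser is the proximal operator of $rR_r$ for an implicit regularizer $R_r$ [8]. Under scaling, the quartic part of this regularizer is multiplied by $\kappa\alpha^4=\alpha^{4-c}$. We show that it can only decrease when noise is added, which rules out $c\le4$.

**Theorem 4.** *Let $2<c\le4$ and let $m$ be arbitrary. There is no exact prior on $\mathbb R$, and no rotation-invariant exact prior on $\mathbb R^n$.*

*Proof.* Suppose that there is one. By Lemmas 3 and 4, $D_r(ye)=d_r(y)e$, where $d_r$ is an increasing diffeomorphism of $\mathbb R$. There are two cases:

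- *Symmetric case:* $d_r$ is odd.
- *Asymmetric case:* $n=1$ and, after a reflection, $d_r(0)<0$ for all $r\in[s,t]$.

*Step 1: the evolution of the regularizer.* For $x=D_r(y)$, put $R_r(x)=-\log p_r(y)-|y-x|^2/2r$. This expression is stationary in $y$. Hence $\nabla R_r=(y-x)/r$, and the heat equation for $p_r$ gives
$$\partial_rR_r=\frac1{2r}\Big(n-\operatorname{tr}(I+r\nabla^2R_r)^{-1}\Big).$$
This Legendre form of the flow is familiar in renormalization theory [19].

For $x>0$, write $R_r(xe)=U(r,\rho)$ with $\rho=x^2/2$, and let $Z=U_{\rho\rho}$. The trace above equals $(n-1)A+B$, where
$$A=\frac1{1+rU_\rho}=\frac xy>0,\qquad B=\frac1{1+r(U_\rho+2\rho Z)}=d_r'(y)>0 .$$
Differentiating twice in $\rho$ gives
$$\partial_rZ=(n-1)\Big(\tfrac12A^2Z_\rho-rA^3Z^2\Big)+\tfrac12B^2(5Z_\rho+2\rho Z_{\rho\rho})-rB^3(3Z+2\rho Z_\rho)^2. \tag{10}$$
Exactness gives $R_s(x)=\kappa R_t(\alpha x)+\text{const}$. Therefore
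$$Z(s,\rho)=\lambda Z(t,\alpha^2\rho),\qquad\lambda=\alpha^{4-c}\le1. \tag{11}$$

*Step 2: boundary behavior.* Explicitly,
$$Z=\frac{x/d_r'(y)-y}{rx^3}.$$
For $x\ge1$, Lemmas 3 and 4 give $0\le y\le Cx^3$ and $1/d_r'\le C(1+y)$. So $Z\le C\sqrt\rho$ for large $\rho$, uniformly in $r$.

In the symmetric case, $U$ is smooth up to $\rho=0$ and (10) holds there, with $A=B>0$. In the asymmetric case, $Z\to-\infty$ as $\rho\to0$, uniformly in $r$. In both cases, for $\eta>0$ the maximum
$$S_r(\eta)=\max_\rho\,\big(Z(r,\rho)-\eta\rho\big)$$
is attained.

By Lemma 3, $U_\rho=(y/x-1)/r\to\infty$ as $\rho\to\infty$. Thus $Z(s,\cdot)$ is positive somewhere, and there is $z>0$ with $S_s(\eta)\ge z$ for all small $\eta$.

*Step 3: the maximum principle.* At a maximizer in $\rho$, we have $Z_\rho\le\eta$, $\rho Z_\rho\ge0$ and $\rho Z_{\rho\rho}\le0$. If also $Z\ge z$ there, then (10) gives
$$\partial_rZ\le(n-1)\Big(\tfrac\eta2A^2-sz^2A^3\Big)+\tfrac{5\eta}2B^2-9sz^2B^3\le C_1\eta^3 ,$$
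with $C_1$ independent of $A$, $B$ and $\eta$. Hence $Z-\eta\rho-2C_1\eta^3(r-s)$ attains its maximum at $r=s$. Together with (11), this gives
$$S_r(\eta)\le S_s(\eta)+C\eta^3,\qquad S_s(\alpha^2\eta)\le\lambda S_t(\eta)\le\lambda\big(S_s(\eta)+C\eta^3\big). \tag{12}$$
Let $S=\sup Z(s,\cdot)>0$. Summing (12) along the sequence $\alpha^{2j}\eta$ yields $S\le S_s(\eta)+C\eta^3<\infty$. Letting $\eta\to0$ in (12) then gives $Z\le S$ everywhere and $S\le\lambda S$. This is a contradiction if $c<4$.

Let $c=4$. A maximizer $\rho_\eta$ for $S_s(\eta)$ satisfies $\eta\rho_\eta\le S-S_s(\eta)\le C\eta^3$, so $\rho_\eta\to0$. This excludes the asymmetric case. In the symmetric case it gives $Z(t,0)=Z(s,0)=S$. At $(t,0)$ we then have $\partial_rZ\ge0$ and $Z_\rho\le0$, whereas (10) gives $\partial_rZ\le-9tB^3S^2<0$. ∎

### 5.3 Exact priors for every exponent above four

The map (3) is the power method for the ratio of two Lebesgue norms of $Pf$ and $f$, so it increases that ratio, as in Boyd's method for matrices [20]. We combine this with the tuning of one parameter to criticality, an idea that goes back to [10]. For $c>4$, the critical orbit can be started above the value of the ratio at the constant function, and so it cannot converge to a constant.

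**Theorem 5.** *Let $c>4$ and $n\ge1$. For every real $\kappa>1$, with $\alpha=\kappa^{-1/c}$, the map (3) has a positive, radial, integrable, non-Gaussian fixed point. If $\kappa=m$ is an integer, this fixed point is a multiple of $\mu*\gamma_s$ for a rotation-invariant exact prior $\mu$.*

*Proof.* Put $v=1-\alpha^2$, $q=\kappa+1$ and $q'=1+1/\kappa$. Since $\kappa\alpha^4>1$, we have $q'<1+\alpha^2<1+\alpha$. Norms and inner products refer to $\gamma_1$. Define
$$N(f)=\frac{\|Pf\|_q}{\|f\|_{q'}}\ \ge\ I(f)=\frac{\langle f,Pf\rangle}{\|f\|_{q'}^2}.$$
Starting from a bounded $f_0>0$ with $\|f_0\|_{q'}=1$, put $N_j=N(f_j)$ and $f_{j+1}=(Pf_j/N_j)^\kappa$. Then $\|f_j\|_{q'}=1$ for all $j$, and Hölder's inequality gives
$$N_j=\langle f_{j+1},Pf_j\rangle=\langle Pf_{j+1},f_j\rangle\le N_{j+1}. \tag{13}$$

*Step 1: an invariant class.* Let $\mathcal C$ consist of the positive radial functions whose logarithm is concave in $|y|^2$. It is closed under positive powers. We claim that $Pf\in\mathcal C$ for bounded $f\in\mathcal C$.

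Otherwise $Pf-g$ has the signs $+,-,+$ at three increasing radii, for some $g=ae^{b|y|^2/2}$ obtained by slightly lowering a chord of $\log Pf$. The function $e^{\alpha^2|y|^2/2v}Pf$ increases strictly with $|y|$, so $b>-\alpha^2/v$. Therefore $g=Pg_0$ with $g_0=a_0e^{b_0|y|^2/2}$ and $b_0<1/v$. But $f-g_0$ is non-negative exactly on an interval of radii, possibly empty. This contradicts V.2.

*Step 2: a critical orbit.* If $f$ is radially non-increasing, so is $Pf$, and $Pf\le Pf(0)\le v^{-n/2}\|f\|_1$. Hence $N(f)\le N_*:=v^{-n/2}$ for such $f$.

Consider the functions $f^{b,\epsilon}=\exp(b|y|^2/2-\epsilon|y|^4)\in\mathcal C$ with $\epsilon\ge0$. For $0<b<1/(1+\alpha)$, Gaussian integration gives
$$\log I(f^{b,0})=\frac n2\sum_{k\ge2}\frac{b^k}k\Big[(1+\alpha)^k+(1-\alpha)^k-2(q')^{k-1}\Big].$$
Every bracket is positive, because $(1+\alpha)^k+(1-\alpha)^k\ge2(1+\alpha^2)^{k-1}$ by Jensen's inequality. The sum diverges as $b\uparrow1/(1+\alpha)$. Fix $b_1$ in this range with $I(f^{b_1,0})>N_*$.

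The function $I(f^{b,\epsilon})$ is smooth for $b\le b_1$ and $\epsilon\ge0$. Let $h$ be $\log f^{b,\epsilon}$ minus its mean. Since $h$ has degree at most four,
$$\log I(f^{b,\epsilon})=\langle h,Ph\rangle-\kappa^{-1}\|h\|_2^2+o(\|h\|_2^2)\ge\big(\alpha^4-\kappa^{-1}-o(1)\big)\|h\|_2^2$$
as $(b,\epsilon)\to0$. The coefficient $\alpha^4-\kappa^{-1}$ is positive precisely because $c>4$. By this expansion near $b=0$, and by continuity elsewhere, we can fix $\delta,\epsilon>0$ such that
$$I(f^{b,\epsilon})>1\ \text{ for all }b\in[-\delta,b_1],\qquad I(f^{b_1,\epsilon})>N_* .$$

Start the iteration from the normalized $f^{b,\epsilon}$, and define two subsets of $[-\delta,b_1]$:
$$\mathcal H=\{b:\Delta f_j(0)<0\text{ for some }j\},\qquad \mathcal L=\{b:N_j>N_*\text{ for some }j\}.$$
Both are relatively open, with $-\delta\in\mathcal H$ and $b_1\in\mathcal L$. They are also disjoint. Indeed, if $\Delta f_j(0)<0$, then $f_j\in\mathcal C$ is radially non-increasing. So are all later iterates, and (13) gives $N_i\le N_*$ for every $i$.

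By connectedness, some $b$ lies in neither set. Along its orbit,
$$\Delta f_j(0)\ge0,\qquad N_j\uparrow N_\infty\in(1,N_*].$$

*Step 3: compactness.* Write $\langle f_j,Pf_j\rangle=\iint f_j(y)f_j(y')\,\Gamma(y,y')\,dy\,dy'$, where $\Gamma$ is the joint density of two standard Gaussian vectors with correlation $\alpha$. For $j\ge1$, the function $\log f_j+\kappa\alpha^2|y|^2/2v$ is convex. So the logarithm of the integrand has Hessian at least $-CI$.

Integrating its lower Taylor bound shows that the integrand is everywhere at most a constant times its integral. On the diagonal, this reads
$$f_j(y)\le F(y):=C\exp\Big(\frac{|y|^2}{2(1+\alpha)}\Big).$$
Moreover $F\in L^{q'}(\gamma_1)$, because $q'<1+\alpha$.

Pass to a subsequence along which $f_j/F$ converges weak-$*$ in $L^\infty$. Then $Pf_j$ and its derivatives converge pointwise. Along this subsequence, $f_{j+1}$, $f_{j+2}$ and $f_{j+3}$ converge to functions
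$$f,\qquad \tilde f=(Pf/N_\infty)^\kappa,\qquad (P\tilde f/N_\infty)^\kappa .$$
All three have norm one by dominated convergence. Also $f\in\mathcal C$, $\Delta f(0)\ge0$ and $N(f)=N(\tilde f)=N_\infty$.

Equality thus holds in Hölder's inequality (13) for the pair $f,\tilde f$. This gives $P\tilde f=N_\infty f^{1/\kappa}$, alongside $Pf=N_\infty\tilde f^{1/\kappa}$. Since $P$ is positive semi-definite,
$$0\le\langle f-\tilde f,P(f-\tilde f)\rangle=-N_\infty\big\langle f-\tilde f,\ f^{1/\kappa}-\tilde f^{1/\kappa}\big\rangle .$$
Hence $f=\tilde f$. After multiplication by a constant, $f=(Pf)^\kappa$. This function is not constant, because $N(f)>1$.

*Step 4: integrability.* A function in $\mathcal C$ either has Gaussian decay or is radially non-decreasing. Suppose that $f$ is non-decreasing.

If $f$ is unbounded, then $f\ge2f_G(\cdot-y_0)$ for some $y_0$. Applying (3) $j$ times gives $f(0)\ge2^{\kappa^j}f_G(\alpha^{-j}y_0)$. The right side tends to infinity because $\kappa>\alpha^{-2}$, which is impossible.

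If $f$ is bounded, its limit $l>0$ at infinity satisfies $l=l^\kappa$. Thus $Pf\le1$. Since $\int(Pf)^\kappa\gamma_1=\int f\gamma_1=\int(Pf)\gamma_1$, we get $f\equiv1$, which was excluded.

So $f$ is integrable. It is not Gaussian, because $\Delta f(0)\ge0$.

*Step 5: the prior.* Let $\kappa$ be an integer. This step parallels the passage from Gallavotti's model to Dyson's in [13]. A product of $\kappa$ translates of $\gamma_w$ is a bounded multiple of a translate of $\gamma_{w/\kappa}$. Hence, if $f=\mu_j*\gamma_{w_j}$ for a finite positive measure $\mu_j$, the fixed-point equation gives $f=\mu_{j+1}*\gamma_{w_{j+1}}$ for another such measure, with
$$w_{j+1}=\frac{w_j+v}{\kappa\alpha^2}=\tau(w_j+t-s).$$
Starting from $w_0=0$ and $\mu_0=f\,dy$, we obtain $w_j\uparrow s$. The Fourier transforms of $\mu_j$ converge to the continuous function $\hat f(\xi)e^{s|\xi|^2/2}$.

By Lévy's continuity theorem, $f$ is a multiple of $\mu*\gamma_s$ for a rotation-invariant probability measure $\mu$. It is not a point mass, since $f$ is not Gaussian. By Lemma 1, $\mu$ is exact. ∎

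**Corollary.** *Suppose that $m=(t/s)^{c/|c-2|}$ is an integer. An exact prior on $\mathbb R$ exists if and only if $c\in(0,1]\cup(4,\infty)$.*

**Remark.** For integer $\kappa$ and any $c>2$, Step 5 applies to every positive integrable fixed point. Theorems 4 and 5 therefore also give a statement about the hierarchical model itself. For every integer $\kappa\ge2$, every $n$ and every $d>2$, the map (3) has a positive, radial, integrable, non-Gaussian fixed point if and only if $d<4$. For $n=1$, the word "radial" can be dropped.

## 6 Conclusions

Denoiser scaling can replace retraining exactly, but only for particular exponents and noise ratios. The usual exponent $c=1$ is the endpoint of a range realized by sparse priors. A second range begins beyond $c=4$, the exponent that corresponds to the upper critical dimension.

Two cases are not settled here. The first is that of rational, non-integer $m$ when $c\notin(2,4]$. The second is that of priors in dimension $n\ge2$ that are neither rotation invariant nor products of the priors covered by Theorem 4, when $2<c\le4$. It would also be useful to quantify how close scaling can come to retraining when exactness is impossible.
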